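# Differentially Private Root Finding and the Parity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of finding a root with $(\varepsilon,\delta)$-differential privacy. Each individual holds a function $f:\{0,\dots,N\}\to\{0,1\}$ with $f(0)=0$ and $f(N)=1$, and the goal is to find two adjacent points on which the database takes both values. For monotone functions this is essentially the interior point problem of Bun, Nissim, Stemmer, and Vadhan (FOCS 2015), whose sample complexity is $\tilde\Theta(\log^*N)$. We show that without monotonicity the answer is $\Theta(\log\log N)$. Thus noisy bisection is optimal, and the recursive speedups known for thresholds cannot be extended. The same bound governs Lipschitz equations in one unknown and stationary points of smooth losses on a line.

We then extend the result from the path to every graph. Consider any principle asserting that each labeling of the edges of a connected graph $G=(V,E)$ violates a local condition at some vertex. Examples include the intermediate value theorem, Sperner's lemma, and the handshaking lemma. The associated search problem can always be solved privately with
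$$O\left(\min\left\{\frac{\log|V|}{\varepsilon},\ \frac{\log(\mathrm{td}(G)+\varepsilon/\delta)}{\varepsilon},\ \frac1\delta\right\}\right)$$
samples, where $\mathrm{td}(G)$ is the treedepth of $G$. For the handshaking lemma this bound is tight, up to a universal constant, on every connected graph and for all $\varepsilon\le1$ and all $\delta$.

## 1 Introduction

Differential privacy [DMNS06] can make the amount of data needed for a task depend on the precision of the answer. Bun, Nissim, Stemmer, and Vadhan [BNSV15] showed that this happens already for the *interior point problem*, which asks for a number between the smallest and largest entries of a database over a domain of size $N$. They proved that $\Omega(\log^*N)$ samples are necessary, and a sequence of algorithms [BNS13, BNSV15, KLMNS20, CLNSS23] has nearly matched this bound. The interior point problem has since become a standard route to a $\log^*$ dependence on precision, for example in learning halfspaces [NTY26, KT26].

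These algorithms rely on monotonicity or quasi-concavity. The existence of an interior point does not. It follows from the intermediate value theorem, applied to the empirical distribution function. Without privacy, bisection finds an intermediate value equally well whether or not the function is monotone.

In this paper we ask what the existence theorem itself costs under differential privacy. We answer this question for the intermediate value theorem, and then for the parity argument behind it on every graph.

### 1.1 Differential Privacy

A database consists of $n$ rows from a universe $X$. Two databases are *neighbors* if they differ in at most one row.

**Definition 1.1.** A randomized algorithm $M$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all sets $S$ of outputs.

An algorithm *solves* a search problem if, on every database, it returns a solution with probability at least $3/4$. The *sample complexity* is the least $n$ for which a private algorithm does so. In informal statements, the reader may take $\varepsilon=1$ and any $\delta$ between $2^{-\sqrt n}$ and $1/(8n)$.

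### 1.2 Private Root Finding

In the *root problem*, row $i$ is a function $f_i:\{0,\dots,N\}\to\{0,1\}$ with $f_i(0)=0$ and $f_i(N)=1$. A solution is a position $t$ such that both $0$ and $1$ occur among the $2n$ values $f_i(t-1),f_i(t)$. If each $f_i$ has a single jump, the solutions are exactly the interior points of the jump locations.

The lower bound of [BNSV15] therefore gives $\Omega(\log^*N)$ for the root problem. Bisection combined with the sparse vector technique, in the manner of [BSU17], gives $O(\log\log N)$. For monotone functions, the lower bound is essentially right. We show that in general the upper bound is.

**Theorem 1.2.** *The sample complexity of the root problem under differential privacy is $\Theta(\log\log N)$.*

The hard functions have descriptions of $O(\log N)$ bits and can be evaluated in one pass over the digits of their argument. In particular, the lower bound is also $\Omega(\log\log|X|)$ in terms of the size of the data universe.

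The theorem transfers to real-valued *estimating equations*. Here each row is an $L$-Lipschitz function $f_i:[0,1]\to[-1,1]$ with $f_i(0)\le0\le f_i(1)$. We seek a point at which their average is at most $\alpha$ in absolute value. Equivalently, we seek an approximate stationary point of an average of smooth losses that need not be convex.

**Theorem 1.3.** *In the range of parameters given in Theorem 5.1, the sample complexity of privately solving such an equation is*
$$\Theta\left(\frac{\log\log L+\log(1/\delta)}{\alpha\varepsilon}\right).$$

### 1.3 Existence Principles on a Graph

The discrete intermediate value theorem says that certain local conditions along a path cannot all hold. Many existence theorems have this form on other graphs. Each vertex declares some labelings of its incident edges to be *regular*, and the theorem asserts that every labeling has a vertex that is not regular. We call such a statement a *local principle*. Sperner's lemma is a local principle on the dual graph of a triangulation.

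In the private version, each row is a labeling. We must name a vertex at which the rows do not all show the same regular pattern. This is the natural analogue of an interior point: we may exhibit either an irregularity or a disagreement.

The basic example is the *parity principle*, or handshaking lemma [Tse68, Pap94]: no set of edges has odd degree at exactly one vertex. On a path, its search problem is the root problem.

**Theorem 1.4.** *For every connected graph $G$, every local principle on $G$ has private sample complexity $O(\log\mathrm{td}(G))$, and the parity principle has private sample complexity $\Omega(\log\mathrm{td}(G))$.*

Treedepth is a standard graph parameter, defined in Section 2. Theorem 4.2 gives the exact dependence on $\varepsilon$ and $\delta$ as well. The table lists some special cases.

| Graph | Sample complexity of the parity principle |
|---|---|
| star | $\Theta(1)$ |
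| path or complete binary tree on $N$ vertices | $\Theta(\log\log N)$ |
| $w\times N$ grid, with $w\le N$ | $\Theta(\log w+\log\log N)$ |
| clique on $N$ vertices | $\Theta(\log N)$ |

### 1.4 Techniques

The lower bound of [BNSV15] hides a random word and shows each individual a prefix of it. The first place where the algorithm's output departs from the word then solves an exponentially smaller interior point problem. We use the same decoding, but each individual sees the hidden word with a *scattered* set of letters erased. The erased sets are random and nested. We show that a private algorithm cannot name an erased position, even if the word has length only $2^{O(n)}$.

The difficulty is to turn a partially erased word into a function that still crosses from $0$ to $1$. A known letter says whether the crossing lies in the left or the right third of the current interval. For an erased letter, we place a crossing in *both* thirds and descend in the middle third. This is exactly where monotonicity is lost.

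To analyze nested sets, we resample one set while keeping the others fixed. This changes one row, and it can move an output only between two adjacent levels of the nesting. Because of this locality, a constant ratio between consecutive set sizes suffices, which is what makes the bound tight.

For general graphs, we show that the sample complexity of the parity principle cannot increase when passing to a minor. We prove lower bounds for paths, binary trees, and grids. A theorem of Kawarabayashi and Rossman [KR18] says that every graph of large treedepth contains one of these as a minor. Its polynomial loss becomes a constant factor after taking logarithms.

### 1.5 Related Work and Scope

Hidden nested sets go back to the fingerprinting codes of Boneh and Shaw [BS98], and fingerprinting codes were connected to privacy in [BUV14]. Logarithmic lower bounds for private selection appear in [CHS14, SU17]. Our resampling lemma is closest to an argument of Stemmer and Tsfadia [ST26], who hide a chain of sets and ask at which level the output first appears. They use polynomially many alternatives at each level and a union bound. We need only constantly many alternatives.

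The algorithmic idea of halting at the first borderline query is due to Bun, Steinke, and Ullman [BSU17], building on [DNRRV09]. Our upper bounds are applications of it, and the lower bounds are the main contribution. Cohen et al. [CLNSS24] prove a logarithmic lower bound for an online threshold-monitoring problem. Our algorithms face no online constraint: they see every function in full before answering.

Our results concern search problems. We do not resolve the larger question of how the cost of private PAC learning grows with the domain at constant VC dimension. In particular, we do not improve the $\Omega(\log\log\log|\mathcal H|)$ lower bound of [ST26] for that question, since our hard functions have unbounded VC dimension.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1$, with $1/0=\infty$.

### 2.1 Differential Privacy

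A real function of the database has *sensitivity $1$* if its values on neighbors differ by at most $1$. A Laplace variable $Z\sim\mathrm{Lap}(b)$ is symmetric and satisfies $\Pr[Z>s]=\frac12e^{-s/b}$ for $s\ge0$.

Iterating Definition 1.1 gives *group privacy*. If $D$ and $D'$ differ in at most $k$ rows, then
$$\Pr[M(D)\in S]\le e^{k\varepsilon}\big(\Pr[M(D')\in S]+\delta\min\{k,1/\varepsilon\}\big).\tag{1}$$

**Lemma 2.1** (Exponential mechanism [MT07]). *Given a score of sensitivity $1$ for each element of a finite set $V$, there is an $(\varepsilon,0)$-differentially private way to select an element such that its score is at least $s$ below the maximum with probability at most $|V|e^{-\varepsilon s/2}$.*

**Lemma 2.2** (AboveThreshold [DNRRV09], [DR14, Theorem 3.23]). *Let $c_1,\dots,c_k$ have sensitivity $1$, and let $\theta\in\mathbb R$. Draw $\rho\sim\mathrm{Lap}(2/\varepsilon)$ and $\nu_1,\dots,\nu_k\sim\mathrm{Lap}(4/\varepsilon)$ independently. Reporting the first $j$ with $c_j(D)+\nu_j\ge\theta+\rho$, or that there is none, is $(\varepsilon,0)$-differentially private.*

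**Lemma 2.3** (Secrecy of the sample [BNSV15]). *Let $M$ be $(1,\delta_0)$-differentially private on $m$ rows, and let $n\ge2m$. Running $M$ on $m$ rows sampled with replacement from $n$ rows is $\big(6m/n,\ e^{6m/n}(4m/n)\delta_0\big)$-differentially private.*

### 2.2 Treedepth

The *treedepth* [NO06] of a single vertex is $1$. For a larger connected graph,
$$\mathrm{td}(G)=1+\min_v\max_{H}\mathrm{td}(H),$$
where $H$ ranges over the components of $G-v$. We fix a minimizing vertex for each connected graph and call it the *pivot*. A single vertex is its own pivot. The path on $N$ vertices has treedepth $\lceil\log(N+1)\rceil$.

**Theorem 2.4** ([KR18]). *There is a constant $c$ such that, for every $k\ge2$, every graph of treedepth at least $k^c$ has one of the following as a minor: the $k\times k$ grid, the complete binary tree of height $k$, or the path on $2^k$ vertices.*

## 3 The Root Problem

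### 3.1 Definition

**Definition 3.1.** In the *root problem of length $N$*, each row is a function $f:\{0,\dots,N\}\to\{0,1\}$ with $f(0)=0$ and $f(N)=1$. A position $t\in[N]$ is a *solution* for $(f_1,\dots,f_n)$ if
$$\{f_i(t-1),f_i(t):i\in[n]\}=\{0,1\}.$$

### 3.2 Lower Bound

**Theorem 3.2.** *Let $n\ge1$, $T=4\cdot32^n$, and $N\ge3^T$. No $(1,\frac1{8n})$-differentially private algorithm solves the root problem of length $N$ with $n$ rows.*

In other words, every such algorithm needs $n>\frac15\log\log N-1$ rows. We begin with a lemma that underlies all three of our hard distributions.

**Lemma 3.3** (Resampling). *Let $\omega$ be a random variable with finite range. Suppose it determines a database $D(\omega)$ with $n$ rows and, for each possible output $y$, a level $\ell(\omega,y)\in\{0,\dots,n\}$. Suppose that for each $i\in[n]$ there is a randomized map $\omega\mapsto\omega'$ with the following properties.*

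1. *The variables $\omega'$ and $\omega$ have the same distribution.*
2. *The databases $D(\omega')$ and $D(\omega)$ are neighbors.*
3. *For every fixed $\omega$ and $y$, the probability that $\ell(\omega',y)=i$ is at most $1/q$, and it is zero unless $\ell(\omega,y)\in\{i-1,i\}$.*

*Then every $(\varepsilon,\delta)$-differentially private algorithm $M$ satisfies*
$$\Pr[\ell(\omega,M(D(\omega)))\ge1]\le\frac{2e^\varepsilon}{q}+n\delta.$$

*Proof.* Let $p_i=\Pr[\ell(\omega,M(D(\omega)))=i]$. For $i\in[n]$, use the $i$th map to obtain
$$\begin{aligned}p_i&=\Pr[\ell(\omega',M(D(\omega')))=i]\\&\le e^\varepsilon\Pr[\ell(\omega',M(D(\omega)))=i]+\delta\\&\le\frac{e^\varepsilon}{q}(p_{i-1}+p_i)+\delta.\end{aligned}$$
The first line uses Property 1. The second applies privacy to each fixed pair $(\omega,\omega')$, using Property 2. The third uses Property 3 and the independence of $\omega'$ and $M(D(\omega))$ given $\omega$. Now sum over $i\in[n]$ and use $\sum_{i=0}^np_i=1$. ∎

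**Erased words.** Let $m_i=4\cdot32^{n-i}$ for $0\le i\le n$, so that $m_0=T$ and $m_n=4$. Choose a uniformly random word $\sigma\in\{0,1\}^T$. Independently, choose a uniformly random chain
$$[T]=B_0\supset B_1\supset\dots\supset B_n,\qquad|B_i|=m_i.$$
For $i\in[n]$, let $w^i\in\{0,1,*\}^T$ be $\sigma$ with the positions in $B_i$ replaced by $*$.

For a word $a\in\{0,1,\bot\}^T$ other than $\sigma$, let $J(a)$ be the first position at which $a$ and $\sigma$ differ. Call $a$ *successful* if $a=\sigma$ or $J(a)\in B_1$.

**Lemma 3.4.** *On input $(w^1,\dots,w^n)$, a $(1,\frac1{8n})$-differentially private algorithm outputs a successful word with probability less than $1/2$.*

*Proof.* Condition on the chain and on the letters of $\sigma$ outside $B_n$. This fixes the database and leaves the four letters in $B_n$ uniform. Hence the output equals $\sigma$ with probability at most $1/16$.

Let $\omega$ consist of $\sigma$ and the chain. Give $\sigma$ level $0$, and give every other word $a$ the level $\max\{i:J(a)\in B_i\}$. Put $B_{n+1}=\emptyset$ and $m_{n+1}=0$.

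The $i$th map replaces $B_i$ by a uniformly random set $B_i'$ of size $m_i$ with $B_{i+1}\subset B_i'\subset B_{i-1}$. It preserves the distribution and changes only $w^i$. A word $a\ne\sigma$ has new level $i$ exactly when $J(a)\in B'_i\setminus B_{i+1}$. This requires $J(a)\in B_{i-1}\setminus B_{i+1}$, that is, an old level of $i-1$ or $i$. In that case it has probability
$$\frac{m_i-m_{i+1}}{m_{i-1}-m_{i+1}}\le\frac1{32}.$$
By Lemma 3.3, the total probability of success is at most $\frac1{16}+\frac{2e}{32}+\frac18<\frac12$. ∎

*Proof of Theorem 3.2.* We may assume that $N=3^T$, since extending all functions by the value $1$ creates no new solutions.

To each word $w\in\{0,1,*\}^s$ we assign a function $f_w$ on $\{0,\dots,3^s\}$ with $f_w(0)=0$ and $f_w(3^s)=1$. For the empty word, these two conditions define it. Otherwise write $w=w_1w'$, and let $g=f_{w'}$ and $K=3^{s-1}$. For $0\le x\le K$, define $f_w$ by the following table.

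| $w_1$ | $f_w(x)$ | $f_w(K+x)$ | $f_w(2K+x)$ |
|---|---|---|---|
| $0$ | $g(x)$ | $1$ | $1$ |
| $1$ | $0$ | $0$ | $g(x)$ |
| $*$ | $g(x)$ | $1-g(x)$ | $g(x)$ |

The definitions agree at $K$ and $2K$, because $g(0)=0$ and $g(K)=1$.

A segment $\{t-1,t\}$ is specified by $T$ successive choices of a third. Record the left third as $0$, the right third as $1$, and the middle third as $\bot$. This gives a word $a(t)\in\{0,1,\bot\}^T$.

We claim that if $t$ is a solution for $(f_{w^1},\dots,f_{w^n})$, then $a=a(t)$ is successful. Suppose not, so that $J=J(a)$ is defined and lies outside $B_1$.

For $j<J$ we have $a_j=\sigma_j$ and $w^i_j\in\{\sigma_j,*\}$. In both cases, the table shows that the third named by $a_j$ carries an uncomplemented copy of the function for the remaining letters. So on the interval reached after $J-1$ choices, row $i$ is a translate of the function for the word $w^i_J\cdots w^i_T$.

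Since $J\notin B_1$, every row has $w^i_J=\sigma_J$. Since $a_J\ne\sigma_J$, every row equals the constant $1-\sigma_J$ on the third named by $a_J$. That third contains $t-1$ and $t$, so $t$ is not a solution. This proves the claim.

The map $w\mapsto f_w$ acts on each row separately, and $t\mapsto a(t)$ is post-processing. A private algorithm for the root problem would therefore contradict Lemma 3.4. ∎

### 3.3 Upper Bound

We state the halting idea of [BSU17] in a form that covers all of our applications.

**Definition 3.5.** A *guarded search* of depth $h$ and margin $\tau>0$ is a rooted tree of depth at most $h$ with two functions at each internal node $u$:

- a map $\mathrm{next}_u$ from databases to children of $u$;
- a *guard* $c_u$ of sensitivity $1$.

We require that whenever neighbors $D,D'$ have $\mathrm{next}_u(D)\ne\mathrm{next}_u(D')$, both $c_u(D)$ and $c_u(D')$ are at least $\tau$.

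> **Algorithm** $\mathit{Walk}(D)$
> 1. Draw $\rho\sim\mathrm{Lap}(2/\varepsilon)$, and let $u$ be the root.
> 2. If $u$ is a leaf, return $u$.
> 3. Draw a fresh $\nu\sim\mathrm{Lap}(4/\varepsilon)$. If $c_u(D)+\nu\ge\tau/2+\rho$, return $u$.
> 4. Replace $u$ by $\mathrm{next}_u(D)$ and go to Step 2.

**Lemma 3.6.** *Let $\delta>0$ and $\tau\ge\frac{16}{\varepsilon}\ln\frac{4h}{\delta}$. Then $\mathit{Walk}$ is $(\varepsilon,\delta)$-differentially private. With probability at least $3/4$, it returns a leaf or a node $u$ with $c_u(D)>0$.*

*Proof.* Let $\eta=e^{-\varepsilon\tau/16}\le\delta/(4h)$. Each of the events $\nu-\rho\ge\tau/2$ and $\rho-\nu\ge\tau/2$ has probability at most
$$\tfrac12e^{-\varepsilon\tau/16}+\tfrac12e^{-\varepsilon\tau/8}\le\eta.$$

*Utility.* The database determines a path with at most $h$ internal nodes. Stopping at one with $c_u(D)\le0$ requires $\nu-\rho\ge\tau/2$ there. This happens with probability at most $h\eta\le1/4$.

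*Privacy.* Fix neighbors $D,D'$, and let $u_1,\dots,u_s$ be the longest common prefix of their paths. Let $A$ be the algorithm that performs the test of Step 3 on the fixed nodes $u_1,\dots,u_{s-1}$. It returns the first node whose test succeeds, and $u_s$ if there is none. By Lemma 2.2, $A$ is $(\varepsilon,0)$-differentially private.

Run $A$ and $\mathit{Walk}$ with the same noise, on either $D$ or $D'$. Their outputs differ only if $u_s$ is internal and $\mathit{Walk}$ moves past it. In that case the two paths split at $u_s$, so its guard is at least $\tau$. Moving past it then requires $\rho-\nu>\tau/2$, which has probability at most $\eta$. Therefore, for every set $S$,
$$\Pr[\mathit{Walk}(D)\in S]\le e^\varepsilon\Pr[A(D')\in S]+\eta\le e^\varepsilon\Pr[\mathit{Walk}(D')\in S]+(1+e)\eta.$$
Finally, $(1+e)\eta\le\delta$. ∎

**Theorem 3.7.** *For $N\ge2$ and $\delta>0$, the root problem of length $N$ can be solved with $(\varepsilon,\delta)$-differential privacy using $O\big(\frac1\varepsilon\log\frac{2\log N}{\delta}\big)$ rows. Each row is evaluated at $O(\log N)$ points.*

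*Proof.* Perform bisection on the pointwise majority of the rows, maintaining an interval with majority $0$ at its left end and $1$ at its right end. This has depth $\lceil\log N\rceil$.

The guard at a probe $x$ is the number of rows in the minority at $x$. If two neighbors have different majorities at $x$, this number is at least $n/2-1$ for both. We may thus take $\tau=n/2-1$.

A probe with a positive guard is a solution. So is the right endpoint of the unit interval at the end of the search. Apply Lemma 3.6. ∎

Theorems 3.2 and 3.7 together prove Theorem 1.2.

## 4 Existence Principles on General Graphs

### 4.1 Definitions

Let $G=(V,E)$ be a connected graph with $|V|\ge2$. Let $E_v$ be the set of edges at $v$.

**Definition 4.1.** A *local principle* on $G$ consists of a finite alphabet $\Sigma$ and, for each $v$, a set of *regular* patterns in $\Sigma^{E_v}$. A vertex $v$ is a *defect* of a labeling $z\in\Sigma^E$ if $z|_{E_v}$ is not regular. We require that every labeling have a defect.

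In the associated search problem, the rows are labelings. A vertex $v$ is a *solution* if it is a defect of some row, or if two rows differ on an edge at $v$.

For the *parity principle*, fix a vertex $r$ and let $\Sigma=\mathbb F_2$. We identify labelings with sets of edges, and add sets modulo $2$. Let $\partial z$ be the set of vertices of odd degree in $z$. The defects are
$$\mathrm{def}(z)=\partial z+\{r\}.$$
This set has odd size, so it is nonempty.

Since $G$ is connected, every set of odd size is the defect set of some $z$. The choice of $r$ does not affect the sample complexity. Indeed, adding a fixed path from $r$ to $r'$ to every row converts one problem into the other, preserving defects and disagreements.

On the path $1,\dots,N$ with $r=N$, label the edge $\{t,t+1\}$ by $f(t)$. Then $t$ is a defect exactly when $f(t-1)\ne f(t)$, and we recover Definition 3.1.

**Theorem 4.2.** *Let*
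$$\Phi=\min\left\{\frac{\log|V|}{\varepsilon},\ \frac{\log(\mathrm{td}(G)+\varepsilon/\delta)}{\varepsilon},\ \frac1\delta\right\}.$$
*Under $(\varepsilon,\delta)$-differential privacy:*

1. *Every local principle on $G$ has sample complexity $O(\Phi)$.*
2. *The parity principle on $G$ has sample complexity $\Omega(\Phi)$.*

*The implied constants are universal.*

### 4.2 Upper Bound

*Proof of Theorem 4.2, item 1.* We give one algorithm for each term of $\Phi$. Let $z^*$ assign to each edge its most frequent label in the database, with ties broken by a fixed order.

*The first term.* Let the score of $v$ be $n$ minus the largest number of rows sharing one regular pattern at $v$. It has sensitivity $1$, and it is positive exactly when $v$ is a solution. At a defect of $z^*$ the score is at least $n/2$, since a pattern shared by more than half of the rows is also the pattern of $z^*$. By Lemma 2.1, $O(\log|V|/\varepsilon)$ rows suffice.

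*The third term.* Return a defect of a uniformly random row. This is always a solution, and it is $(0,1/n)$-differentially private.

*The second term.* We first describe a deterministic search for a defect of a single labeling. It maintains a connected set $W\subseteq V$, initially $V$, with two properties:

- All edges leaving $W$ have been read.
- Every labeling consistent with the edges read so far has a defect in $W$.

The search reads the unread edges at the pivot $v$ of $G[W]$. If $v$ is a defect, it stops. Otherwise it replaces $W$ by the first component of $G[W]-v$ that has the second property.

Such a component exists. If not, each component would have a consistent labeling with no defect in that component. The unread edges at different components are disjoint, so these labelings could be combined into one with no defect in $W$. The treedepth of $G[W]$ drops at each step, so the search examines at most $h=\mathrm{td}(G)$ pivots.

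Now run this search on $z^*$, for a database with $m$ rows. At a pivot $v$, let the guard be the maximum, over $e\in E_v$, of the number of rows that differ from $z^*$ on $e$. This guard has sensitivity $1$.

Suppose that replacing a row changes $z^*(e)$ from $s$ to $s'$. Before the change, the count of $s'$ was at least the count of $s$ minus $2$. So the count of $s$ was at most $m/2+1$, and the guard was at least $m/2-1$. By symmetry, the same holds after the change. We thus have a guarded search with margin $m/2-1$.

A pivot with a positive guard is a solution. So is a defect of $z^*$: either the rows disagree there, or they all share the pattern of $z^*$.

Let $\delta_0=\min\{1,\delta/\varepsilon\}$. By Lemma 3.6, there is a $(1,\delta_0)$-differentially private algorithm with $m=O(\log(2h/\delta_0))$ rows. Apply Lemma 2.3 with $n=\lceil12m/\varepsilon\rceil$. The result is $(\varepsilon,\delta)$-differentially private, because $6m/n\le\varepsilon/2$ and $e^{1/2}(\varepsilon/3)\delta_0\le\delta$. A solution for a subsample is a solution for the whole database. Since $h\ge2$, we have $n=O(\log(h+\varepsilon/\delta)/\varepsilon)$. ∎

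### 4.3 Lower Bound

Call a connected graph *$n$-hard* if no $(1,\frac1{8n})$-differentially private algorithm solves its parity problem with $n$ rows. As before, let $T=4\cdot32^n$. By Theorem 3.2, the path on $3^T$ vertices is $n$-hard.

**Lemma 4.3** (Minors). *If a connected graph $G$ has an $n$-hard minor $H$, then $G$ is $n$-hard.*

*Proof.* Choose disjoint connected branch sets $V_u\subseteq V(G)$ for $u\in V(H)$. Since $G$ is connected, we may enlarge them until they partition $V(G)$. Fix a vertex $\hat u\in V_u$ for each $u$. If $r$ is the distinguished vertex of $H$, take $\hat r$ as that of $G$. For each edge $e=uu'$ of $H$, fix a path $Q_e$ from $\hat u$ to $\hat u'$ inside $V_u\cup V_{u'}$.

Map each row $z\subseteq E(H)$ to $\hat z=\sum_{e\in z}Q_e$. Then
$$\mathrm{def}(\hat z)=\{\hat u:u\in\mathrm{def}(z)\}.$$

Suppose that $v\in V_u$ is a solution for the new database. If $v$ is a defect of some $\hat z_i$, then $u$ is a defect of $z_i$. If two new rows differ on an edge at $v$, then the original rows differ on some edge $e$ whose path $Q_e$ contains $v$. This edge $e$ is incident to $u$.

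In both cases $u$ is a solution for the original database. A private algorithm for $G$ therefore gives one for $H$, with the same parameters. ∎

**Lemma 4.4** (Trees). *The complete binary tree of depth $T$ is $n$-hard.*

*Proof.* Identify the vertices with binary strings of length at most $T$, and let $r$ be the empty string. A string is *consistent* with $w\in\{0,1,*\}^T$ if it agrees with $w$ at each of its positions that is not erased. Let $z_w$ consist of the edges whose longer endpoint is consistent with $w$.

Use the rows $z_{w^1},\dots,z_{w^n}$, where the $w^i$ are the erased words of Section 3.2. Convert an output vertex $v$ into a word $a$ by padding it with $\bot$ to length $T$. By Lemma 3.4, it suffices to show that $v$ is not a solution when $a$ is unsuccessful. So suppose that $J=J(a)$ is defined and lies outside $B_1$. Then $w^i_J=\sigma_J$ for all $i$.

If $J\le|v|$, then $v\ne r$, and $v$ and its children are inconsistent with every $w^i$. No row has an edge at $v$, so $v$ is not a solution.

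Otherwise $v$ is a proper prefix of $\sigma$ and $J=|v|+1$. Every row contains the edge from $v$ to $v\sigma_J$, and no row contains the edge to the other child. If $v\ne r$, every row also contains the edge to the parent of $v$. Thus the rows agree at $v$, and its degree is $1$ if $v=r$ and $2$ otherwise. Again $v$ is not a solution. ∎

A grid of side $2^{O(n)}$ has too few vertices to encode a word of length $T$, so we need a different construction. We create defects in pairs, and use random cycles to conceal which defect is unpaired.

**Lemma 4.5** (Grids). *The $K\times K$ grid with $K=2\cdot32^n+1$ is $n$-hard.*

*Proof.* Write $d_a=(a,a)$ for the diagonal vertices. Let $k_i=32^{n-i}$ for $0\le i<n$, and let $k_n=0$. Choose a uniformly random ordering $\pi=(a_0,a_1,\dots,a_{2k_0})$ of $[K]$, and put
$$S_i=\{a_0,\dots,a_{2k_i}\}.$$
Thus $S_0=[K]$ and $S_n=\{a_0\}$.

For the $j$th pair $(a,b)=(a_{2j-1},a_{2j})$, let $P_j$ be the path that goes straight from $(a,a)$ to $(a,b)$ and then straight to $(b,b)$. Every vertex of $P_j$ has a coordinate in $\{a,b\}$.

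Choose $z_n$ uniformly among the edge sets whose only defect is $d_{a_0}$. For $0\le i<n$, let
$$z_i=z_n+\sum_{j\le k_i}P_j.$$
Then $\mathrm{def}(z_i)=\{d_a:a\in S_i\}$. The database is $(z_1,\dots,z_n)$.

Its rows differ only on paths $P_j$ with $j\le k_1$. Hence every solution has a coordinate in $S_1$. Suppose that a private algorithm solves the problem, and let $y$ be a uniformly chosen coordinate of its output. Then $\Pr[y\in S_1]\ge3/8$.

We apply Lemma 3.3 with $\omega=(\pi,z_n)$, $q=32$, and level $\max\{i:y\in S_i\}$.

*The map for $i<n$.* Keep $z_n$, and uniformly permute the pairs with indices in $(k_{i+1},k_{i-1}]$. This preserves the distribution. It changes no row other than $z_i$, because each other sum contains either all of the affected paths or none of them.

A fixed $y$ has new level $i$ exactly when its pair receives an index in $(k_{i+1},k_i]$. This requires an old level of $i-1$ or $i$, and then has probability
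$$\frac{k_i-k_{i+1}}{k_{i-1}-k_{i+1}}\le\frac1{32}.$$

*The map for $i=n$.* The pair $(\pi,z_{n-1})$ is an equivalent description of $\omega$. Given $\pi$, the set $z_{n-1}$ is uniform among the edge sets with defect set $\{d_a:a\in S_{n-1}\}$. So its conditional distribution depends on $\pi$ only through the unordered set $S_{n-1}$.

We may therefore keep $z_{n-1}$ and uniformly permute $a_0,\dots,a_{2k_{n-1}}$ without changing the distribution. For $l<n$, the row
$$z_l=z_{n-1}+\sum_{k_{n-1}<j\le k_l}P_j$$
is unchanged, so only $z_n$ changes. A fixed $y$ has new level $n$ exactly when it becomes $a_0$. This requires $y\in S_{n-1}$, and then has probability $1/65$.

Lemma 3.3 now gives $\Pr[y\in S_1]\le\frac{2e}{32}+\frac18<\frac38$, a contradiction. ∎

**Corollary 4.6.** *Let $c$ be the constant of Theorem 2.4. If $G$ is connected and $\log\mathrm{td}(G)\ge8cn$, then $G$ is $n$-hard.*

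*Proof.* Let $k=2T=2^{5n+3}\le2^{8n}$, so that $\mathrm{td}(G)\ge k^c$. Then $G$ has one of the three minors in Theorem 2.4. Since $k\ge K$, $k>T$, and $2^k\ge3^T$, that minor contains the grid of Lemma 4.5, the tree of Lemma 4.4, or the path on $3^T$ vertices. Apply Lemma 4.3. ∎

*Proof of Theorem 4.2, item 2.* Let $M$ be an $(\varepsilon,\delta)$-differentially private algorithm that solves the parity problem with $n$ rows. If $n\delta>1/44$, we are done. Assume that $n\delta\le1/44$.

We begin with a packing argument. For each $v$, let $D_v$ consist of $n$ copies of an edge set whose only defect is $v$. The only solution for $D_v$ is $v$. Fix a vertex $u$. Some $v\ne u$ satisfies
$$\Pr[M(D_u)=v]\le\frac1{4(|V|-1)}\le\frac1{2|V|}.$$
By (1),
$$\frac34\le e^{\varepsilon n}\left(\frac1{2|V|}+\delta\min\{n,1/\varepsilon\}\right).$$
The expression in parentheses is at most $\frac14+\frac1{44}=\frac3{11}$. It is also at most $\frac32/\min\{|V|,\varepsilon/\delta\}$. Since $11/4>e$, we obtain
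$$\varepsilon n\ge1\qquad\text{and}\qquad\min\{|V|,\varepsilon/\delta\}\le2e^{\varepsilon n}.\tag{2}$$

Next let $k=\lfloor1/\varepsilon\rfloor$, $n'=\lceil n/k\rceil$, and $k'=\min\{k,n\}$. Given $n'$ rows, repeat each $k$ times, keep the first $n$ of the resulting rows, and run $M$. This solves the parity problem with $n'$ rows.

Each input row is used at most $k'$ times, so by (1) the new algorithm is $(1,ek'\delta)$-differentially private. Since $n'k'\le2n$, we have $n'\cdot ek'\delta\le2e/44<1/8$. Hence $G$ is not $n'$-hard. Also $n'\le2\varepsilon n+1\le3\varepsilon n$, by (2). Corollary 4.6 now gives
$$\log\mathrm{td}(G)<8cn'\le24c\,\varepsilon n.\tag{3}$$

Combining (2) and (3),
$$\min\{|V|,\ \mathrm{td}(G)+\varepsilon/\delta\}\le\mathrm{td}(G)+\min\{|V|,\varepsilon/\delta\}\le2^{O(\varepsilon n)}.$$
Taking logarithms gives $n=\Omega(\Phi)$. ∎

## 5 Estimating Equations and Stationary Points

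In the *$(L,\alpha)$-equation problem*, each row is an $L$-Lipschitz function $f_i:[0,1]\to[-1,1]$ with $f_i(0)\le0\le f_i(1)$. A solution is a point $x$ with $|F(x)|\le\alpha$, where $F=\frac1n\sum_if_i$. If $f_i$ is the derivative of the loss of individual $i$, a solution is an $\alpha$-stationary point of the average loss.

**Theorem 5.1.** *Let $L$ be at least a sufficiently large absolute constant. Suppose that $1/L\le\alpha\le1/2$ and $1/L\le\delta\le\varepsilon^2/\log\log L$. The sample complexity of the $(L,\alpha)$-equation problem under $(\varepsilon,\delta)$-differential privacy is*
$$\Theta\left(\frac{\log\log L+\log(1/\delta)}{\alpha\varepsilon}\right).$$

*Proof.* For the upper bound, perform $h=\lceil\log(L/\alpha)\rceil=O(\log L)$ steps of bisection, maintaining an interval $[a,b]$ with $F(a)\le0\le F(b)$. The guard at a probe $x$ is
$$\frac n2\big(\alpha-|F(x)|\big),$$
which has sensitivity $1$. If two neighbors branch differently at $x$, then $|F(x)|\le2/n$ for both. So the margin is $\alpha n/2-1$.

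A probe with a positive guard is a solution. The final interval has length at most $\alpha/L$ and contains a zero of $F$, so its endpoints are solutions too. Lemma 3.6 gives the stated bound.

For the lower bound, suppose that $n$ rows suffice. Let $m=\lfloor\alpha n\rfloor+1\le n$ and $N=\lfloor L/2\rfloor$. Given $m$ rows $g_1,\dots,g_m$ of the root problem of length $N$, define $f_i(t/N)=2g_i(t)-1$ and interpolate linearly. These functions are $L$-Lipschitz. Add $n-m$ copies of the zero function.

If $t$ is not a solution of the root problem, then $|F|=m/n>\alpha$ throughout $[(t-1)/N,t/N]$. Hence a solution of the equation identifies a solution of the root problem. Theorem 4.2, applied to the path, gives
$$m=\Omega\left(\min\left\{\frac{\log N}{\varepsilon},\ \frac{\log(\log N+\varepsilon/\delta)}{\varepsilon},\ \frac1\delta\right\}\right).$$
Our assumptions imply $1/\delta\le L$ and $\varepsilon/\delta\ge\max\{\delta^{-1/2},\log\log L\}$. So each of the three terms is $\Omega((\log\log L+\log(1/\delta))/\varepsilon)$. For large $L$ this forces $m\ge2$, and then $\alpha n\ge m-1\ge m/2$. ∎

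## 6 Discussion and Open Questions

With one sign change per row, the root problem needs $\tilde\Theta(\log^*N)$ samples. With arbitrarily many, it needs $\Theta(\log\log N)$. We do not know the trade-off when each row has at most $s$ sign changes. For $s\le N$, Theorem 3.2 and [BNSV15] give a lower bound of $\Omega(\log\log s+\log^*N)$ when $\delta\le1/(50n^2)$.

For the parity principle, the private sample complexity is the logarithm of the depth of the natural deterministic search. Lemma 3.6 shows that one direction of this correspondence is general. It would be interesting to find a measure of query complexity whose logarithm gives the private sample complexity of each individual local principle.
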